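# Error Amplification under Matching Dependencies: A Dichotomy, and Exact Bounds for Typed Sets with Nested Similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimally resolved instance (MRI) is a clean database obtained by enforcing matching dependencies (MDs) with the fewest net changes of values. We ask how this number compares with the number of errors, that is, with the distance to the nearest clean database. We assume throughout that, for every finite set of values, some value is dissimilar to all of them. For every set of MDs, either $k$ errors cause $O(k)$ changes, or a bounded number of errors can force linearly many. We determine the worst-case ratio exactly when the MDs are *typed* (they never connect two attributes of the same relation) and *nested* (the similarity predicates on each attribute are ordered by inclusion). The ratio is either infinite or an integer that can be read off a graph on the attributes. If such a set mentions only one relation and its ratio is infinite, then one wrong value among $2n+1$ tuples can force $n$ changes. We derive consequences for resolved answers, optimal update repairs, and the approximation of MRIs.

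## 1 Introduction

A cleaning procedure acts on the evidence in the data, and that evidence includes the errors. A wrong value may therefore cause correct values to be overwritten. It is useful to know, before a set of cleaning rules is deployed, how far such damage can spread.

Matching dependencies (MDs) [3, 4] are rules that make certain values of two tuples equal whenever other values of those tuples are similar. Gardezi, Bertossi and Kiringa [6] gave them a semantics in which all applicable MDs are enforced together, with arbitrary common values, until a stable instance is reached. The outcomes closest to the input are the *minimally resolved instances* (MRIs).

This minimum ranges only over the stable instances that enforcement can reach. So we ask: *if $k$ values of a clean database are corrupted, how many values does an MRI have to change?*

**Example 1.** In the following instance, the zip code of the last tuple should have been 10001.

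| Zip | City | State | Number of tuples |
|---|---|---|---|
| 10001 | New York | NY | $n$ |
| 02108 | Boston | MA | $n$ |
| 02108 | New York | NY | 1 |

Take two MDs: tuples with equal zip codes match on City, and tuples with equal cities match on State. Two changes suffice, since the last tuple can be moved to Boston and then to MA.

Now add a third MD: tuples with equal zip codes match on State. The stable instances are the same as before. But the first step must now give all $2n+1$ tuples the same state, and no later step can separate them. Every MRI changes at least $n$ values. □

It is folklore that transitive merging lets one record join two clusters. Our purpose is to determine exactly when such damage is unavoidable. This takes some care, because the semantics lets us choose all update values with hindsight, and does not charge for a value that is overwritten and later restored.

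Earlier work on this semantics [1, 5, 6] concerns the complexity of query answering. For functional dependencies (FDs), the nearest clean databases are known as optimal update repairs. Their complexity and approximation are studied in [8, 9, 10], and [10] also compares their cost with that of tuple deletions. Heuristic repair by merging classes of values goes back to [2]. The cost of one wrong oracle answer in entity resolution is analyzed in [7], in a model of pairwise queries. To our knowledge, the cost of MRIs has not been compared with the distance to the nearest clean database.

Our contributions are the following. All of them assume a supply of dissimilar values (Section 2).

1. For every set of MDs, either the number of changes is at most proportional to the number of errors, or boundedly many errors can force linearly many changes.
2. For typed, nested sets, over any number of relations, we give an effective criterion that separates the two cases, and the exact worst-case ratio.
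3. For typed, nested sets over one relation, we show that a single error suffices in the second case.
4. For typed, nested sets, the criterion also determines whether query answers with many disjoint witnesses always survive a few errors. When it holds, we obtain a constant-factor approximation of MRIs. For FDs, we determine when MRIs are always optimal update repairs.

Section 2 recalls the semantics. Section 3 contains the general dichotomy, and Section 4 the exact classification. Sections 5 and 6 treat query answers and repairs, and Section 7 concludes. All proofs are in the appendix.

## 2 Preliminaries

We fix a relational schema with maximum arity $a$. As in [6], tuples have permanent identifiers, and different tuples may carry the same values. A *position* is a pair $(t,A)$ of a tuple and one of its attributes. The *distance* between two instances with the same identifiers is the number of positions where they differ.

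An MD is a rule

$$R[A_1]\approx_1 S[B_1]\wedge\dots\wedge R[A_j]\approx_j S[B_j]\ \rightarrow\ R[C]\rightleftharpoons S[E],\qquad j\ge 1,$$

where $R=S$ is allowed and the predicates $\approx_i$ are reflexive and symmetric. An MD with several pairs on its right side can be split into rules of this form. The MD *applies* to tuples $t$ of $R$ and $s$ of $S$, possibly identical, if they satisfy its left side. It then *links* the positions $(t,C)$ and $(s,E)$.

Let $M$ be a finite set of MDs. The connected components of the graph of links are called *blocks*. A block is *uniform* if its positions all hold the same value. A *step* leaves uniform blocks unchanged and gives each other block an arbitrary common value. This restates Definitions 2 and 3 of [6]: the modifiable positions are those in non-uniform blocks.

An instance is *stable* if all its blocks are uniform. Subinstances of stable instances are stable. A *chase sequence* of $D$ is a sequence of steps starting from $D$ at time $0$. A stable instance, once reached, repeats forever, and is called a *resolved instance* of $D$. One always exists [6, Theorem 2]. An *MRI* is a resolved instance at minimum distance from $D$. A *resolved answer* to a query is an answer in every MRI.

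Call two attributes adjacent if some MD compares or matches them. The connected components of this relation are the *sorts*. Attributes of one sort share a domain.

**Standing assumption.** For each sort and each finite set of its values, there is a value that differs from all of them and is dissimilar to all of them under every predicate that $M$ uses on that sort.

Equality on an infinite domain, edit-distance thresholds on strings, and distance thresholds on integers all satisfy this assumption.

## 3 Error Amplification

**Definition 1.** Let $\mathit{res}(D)$ be the distance from $D$ to its MRIs. Let $\mathit{err}(D)$ be the least distance from $D$ to any stable instance with the same identifiers. The *amplification* of $M$ is

$$\mathit{amp}(M)=\sup\{\mathit{res}(D)/\mathit{err}(D)\mid D\text{ is not stable}\},$$

with $\sup\emptyset=0$. □

Clearly $\mathit{err}(D)\le \mathit{res}(D)$. Amplification turns out to be finite exactly when new tuples can always be absorbed without altering data that are already clean.

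**Definition 2.** $M$ is *conservative* if, for every instance $D$ and every stable subinstance $G\subseteq D$, some resolved instance of $D$ gives all tuples of $G$ their original values. □

**Theorem 1.** Let $M$ be any set of MDs satisfying the standing assumption.

(a) If $M$ is conservative, then $\mathit{amp}(M)\le a$.

(b) Otherwise, there are a constant $k$ and instances $D_n$ with $O(n)$ tuples such that $\mathit{err}(D_n)\le k$ and $\mathit{res}(D_n)\ge n$. □

Thus the worst-case ratio on instances with at most $n$ tuples is $O(1)$ or $\Theta(n)$. The theorem does not tell us how to recognize conservative sets, or what their amplification is. We turn to these questions next.

## 4 Computing the Amplification

**Definition 3.** $M$ is *typed* if no relation has two attributes of the same sort. It is *nested* if the predicates it uses on each sort are linearly ordered by inclusion. □

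Nestedness holds, for instance, when each sort has one distance function and the MDs use thresholds on it. Transitivity is not required.

In this section $M$ is typed and nested, and we name attributes by their sorts. An MD $m$ with right side $R[B]\rightleftharpoons S[B]$ is an MD *for* $B$ *between* $R$ and $S$. We write $\approx_{m,A}$ for the finest predicate that $m$ imposes on $A$. If $m$ has no condition on $A$, then $\approx_{m,A}$ is the total relation.

### 4.1 Signatures and defects

Following the attribute closure of [6], we group attributes into *families*. These are the classes of the equivalence relation generated by the pairs $R[B]\rightleftharpoons S[B]$ in $M$. The MDs *of* a family are those that match its members. An attribute is *changeable* if it occurs on a right side.

**Definition 4.** (a) For a changeable $R[B]$ and a sort $A$, let $\sim_A^{R[B]}$ be the equivalence relation generated by the relations $\approx_{m,A}$, where $m$ ranges over the MDs of the family of $R[B]$.

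(b) Two tuples from relations of that family have the same *$B$-signature* if their $A$-values are $\sim_A^{R[B]}$-related for every $A$ for which this relation is not total.

(c) Let $\lambda_{R[B]}$ be $\sim_B^{R[B]}$ if $R[B]$ is changeable, and equality otherwise. The attribute $R[B]$ is *active* if $\lambda_{R[B]}$ is not equality. □

Part (b) makes sense because such an $A$ occurs in every MD of the family, and hence in every relation of the family. When $R$ is understood, we write $\sim^B_A$ and $\lambda_B$.

Tuples whose $B$-positions share a block have the same $B$-signature. In particular, the values in a block are $\lambda_B$-related, so inactive attributes never change.

**Definition 5.** A *defect* for an active attribute $B$ is a pair of tuples that form a stable instance, have the same $B$-signature, and differ on $B$. □

**Definition 6.** The *propagation graph* of $M$ has the active attributes as vertices. It has an edge $R[A]\to R[B]$ when $\lambda_{R[A]}\not\subseteq\ \sim_A^{R[B]}$.

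For any attribute $R[A]$, a *seed* of $R[A]$ is an active $R[B]$ such that $B=A$ or $\sim^{R[B]}_A$ is not total. The set $\mathit{Aff}(R[A])$ of *affected* attributes consists of the seeds and all vertices reachable from them. We put

$$\delta(M)=\max_{R[A]}|\mathit{Aff}(R[A])|. \qquad\square$$

An edge says that copying an $A$-value within a block may alter a $B$-signature. Edges stay within one relation, and there are no loops.

These notions simplify when every predicate other than equality has a total transitive closure, as edit-distance thresholds do. Let $K_B$ be the set of attributes that *every* MD of the family of $B$ compares by equality. Then the $B$-signature of $t$ is $t[K_B]$, and a changeable $B$ is active iff $B\notin K_B$. For active $A$ and $B$, there is an edge $A\to B$ iff $A\in K_B$.

### 4.2 The exact value

**Theorem 2.** Let $M$ be typed and nested. If $M$ has no defect and its propagation graph is acyclic, then $\mathit{amp}(M)=\delta(M)$. Otherwise $\mathit{amp}(M)=\infty$. □

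In the finite case, when $\delta(M)\ge1$, the ratio is attained by two tuples with one error. The upper bound needs at most $a^2$ steps and only copies values within blocks. The lower bounds allow arbitrary values. So the freedom to invent values does not improve the worst case for these sets.

**Proposition 1.** For typed, nested $M$, the value $\mathit{amp}(M)$ can be computed in time polynomial in the sizes of $M$ and the schema, given the inclusions among its predicates, their transitive closures, equality and the total relation. □

**Example 2.** Write $X\to B$ for the MD $R[X]=R[X]\rightarrow R[B]\rightleftharpoons R[B]$.

| $M$ | $\mathit{amp}(M)$ | Reason |
|---|---|---|
| $A\to B_1,\dots,A\to B_j$ | $j$ | $A$ affects every $B_i$ |
| $A\to B,\ B\to C$ | 2 | $A$ affects $B$ and $C$ |
| $A\to B,\ B\to C,\ A\to C$ | $\infty$ | defect for $C$ |
| $A\to C,\ B\to C$ | $\infty$ | defect for $C$ |
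| $A\to B,\ B\to A$ | $\infty$ | cycle |
| $A\to B,\ AC\to B,\ B\to C$ | 2 | $K_B=\{A\}$, $K_C=\{B\}$ |

The classification cuts across the one by computational cost. Rows 4 and 5 belong to the non-interacting and simple-cycle classes of [6], which were introduced for their tractability. Row 2 is the basic intractable set of [1]. Row 6 has finite amplification although its MD-graph is cyclic. □

**Example 3.** Consider the MDs $R[A]\approx R[A]\rightarrow R[A]\rightleftharpoons R[A]$ and $A\to B$. The amplification is $2$ if $\approx$ is case-insensitive equality, and infinite if $\approx$ means edit distance at most one.

The single MD $R[A]=S[A]\rightarrow R[B]\rightleftharpoons S[B]$, with $R\neq S$, has a defect consisting of two $R$-tuples. Adding $A\to B$ on both relations brings its amplification down to $1$. □

### 4.3 A single error

A defect may need a long chain of wrong tuples to connect its two members. Over one relation, however, some other configuration always achieves the same effect with one wrong value.

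**Theorem 3.** Let $M$ be typed and nested, and suppose it mentions only one relation. If $\mathit{amp}(M)=\infty$, then for every $n\ge1$ there is an instance $D$ with $2n+1$ tuples, $\mathit{err}(D)=1$ and $\mathit{res}(D)\ge n$. □

## 5 Robustness of Resolved Answers

A *witness* for an answer to a conjunctive query is a set of tuples that produces that answer. An answer with more than $k$ pairwise disjoint witnesses survives any $k$ errors if the data are left uncleaned. Amplification governs whether it also survives the cleaning.

**Theorem 4.** (a) Let $\mathit{amp}(M)=\alpha<\infty$, and let $D$ be at distance at most $k$ from a stable instance $G$. Every answer to a conjunctive query with more than $(\alpha+1)k$ pairwise disjoint witnesses in $G$ is a resolved answer from $D$.

(b) Let $M$ be typed and nested, with $\mathit{amp}(M)=\infty$. There are a Boolean conjunctive query $\mathcal Q$ and a constant $k$ such that, for every $n$, there are a stable $G$ and an instance $D$ at distance at most $k$ from $G$ with the following properties: $\mathcal Q$ has $n$ pairwise disjoint witnesses in $G$, and $\mathcal Q$ is false in every resolved instance of $D$. If $M$ mentions one relation, we can take $k=1$. □

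## 6 The Repair Connection

Section 6 of [6] relates MRIs to repairs by tuple deletion. Our results relate them to repairs by value updates. For MDs of the form $X\to B$, stability means satisfaction of the corresponding FDs, and $\mathit{err}(D)$ is the cost of an optimal update repair [9, 10].

**Corollary 1.** Let $M$ consist of MDs $X\to B$ on one relation, with $B\notin X$. The following are equivalent.

1. Every MRI of every instance is an optimal update repair.
2. $M$ contains MDs $X_1\to B_1,\dots,X_j\to B_j$, no two of which share an attribute, such that every MD of $M$ has the form $X\to B_i$ with $X\supseteq X_i$. □

The upper bound in Theorem 2 uses knowledge of a nearest stable instance. Finding one is NP-hard already for $A\to B,\ B\to C$ [9]. We can do without it by covering the conflicts greedily, as in the approximation algorithms of [10].

**Corollary 2.** Fix a typed, nested $M$ with finite amplification and polynomial-time predicates. Given $D$, we can compute in polynomial time a resolved instance at distance at most $2a\cdot\mathit{err}(D)\le 2a\cdot\mathit{res}(D)$ from $D$. □

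## 7 Conclusions

Choosing a minimal resolved instance does not by itself keep cleaning proportionate to the errors. For typed, nested sets there are exactly two obstructions, defects and cycles of propagation. Without them, the worst-case cost per error is the largest number of attributes that one error can affect. Finiteness depends on how the rules are written: a logically redundant MD can raise the amplification from $2$ to infinity.

Two questions remain open. For sets that are not typed or not nested, we have the dichotomy but no procedure that decides it. For typed, nested sets over several relations, we do not know whether one error always suffices.

## Appendix A: Auxiliary Results and Proofs

### A.1 Arbitrary sets of MDs

**Lemma 1.** Let $D_n$ result from $D$ by replacing each of some chosen tuples with $n$ copies. Every resolved instance of $D_n$ results from a resolved instance of $D$ by the same replacement.

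*Proof:* Suppose $I_n$ results from $I$ in this way. Two positions of $I_n$ are linked iff their originals are linked in $I$, where a position may be linked to itself.

If a position $p$ of $I$ has no link, neither do its copies, and they all keep their value. If $p$ is linked to $q$, every copy of $p$ is linked to every copy of $q$. The copies of the positions in the block of $p$ then form one block, with the same set of values.

Thus every step from $I_n$ comes from a step from $I$, and $I_n$ is stable iff $I$ is. The claim follows by induction on the number of steps. □

**Lemma 2.** If $G\subseteq D$ is stable, we can make $D$ stable by changing all values of the tuples outside $G$, and no others.

*Proof:* For each sort, choose a value different from and dissimilar to all values of that sort in $D$. Write it into every position of that sort outside $G$. No MD applies to an overwritten tuple and a tuple of $G$. A link among overwritten tuples joins positions of one sort, and these hold equal values. □

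**Proof of Theorem 1:** (a) Take a stable instance nearest to $D$. The tuples on which it agrees with $D$ form a stable subinstance of $D$, and at most $\mathit{err}(D)$ tuples lie outside it. A resolved instance that preserves this subinstance is at distance at most $a\cdot\mathit{err}(D)$ from $D$.

(b) Let $G\subseteq D$ violate Definition 2. Form $D_n$ by taking $n$ copies of each tuple of $G$. By Lemma 1, every resolved instance of $D_n$ alters all copies of some tuple of $G$, so $\mathit{res}(D_n)\ge n$. The copies form a stable subinstance, so Lemma 2 gives $\mathit{err}(D_n)\le a\,|D\setminus G|$. □

### A.2 Finite amplification

In Sections A.2 and A.3, $M$ is typed and nested. Links then join positions of the same attribute name, and a single tuple is always stable. We write $x\langle A\leftarrow v\rangle$ for $x$ with its $A$-value replaced by $v$. For attributes $A,B$ of one relation, with $B$ active, the definitions give

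$$\text{either } A\to B \text{ is an edge, or } \lambda_A\subseteq\ \sim^B_A. \tag{1}$$

Let $\sim$ be an equivalence relation, other than equality, on the domain of $A$. A *farthest pair* of $\sim$ is a pair of distinct $\sim$-related values such that every predicate of $M$ on $A$ that holds for the pair contains $\sim$. One exists by nestedness: take the coarsest relation among equality and the predicates not containing $\sim$, and choose a $\sim$-related pair outside it.

Let $R[B]$ and $S[B]$ be active and in the same family, with $R=S$ allowed. Define $X(R,S,B)$ as the least set $X$ closed under the following rule. If $m$ is an MD for $E$ between $R$ and $S$, and every $A$ satisfies $A\in X$ or $\sim^{R[B]}_A\ \subseteq\ \approx_{m,A}$, then $E\in X$.

**Lemma 3.** (a) If $B\notin X(R,S,B)$, then $M$ has a defect.

(b) Suppose $B\in X(R,S,B)$. If, in a chase sequence, tuples $t$ of $R$ and $s$ of $S$ have the same $B$-signature at all times $\ge\tau$, then they agree on $B$ at all times $\ge\tau+a$.

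*Proof:* (a) Construct tuples $x$ of $R$ and $y$ of $S$ as follows. On each common attribute $A\notin X$ for which $\sim^{R[B]}_A$ is not equality, give them a farthest pair of that relation. Let them agree on the other common attributes. They have the same $B$-signature and differ on $B$. Any MD that applies to them satisfies the premise of the rule, so it is an MD for an attribute in $X$. Hence $\{x,y\}$ is stable.

(b) List $X$ as $E_1,\dots,E_j$ in order of derivation, so $j\le a$. We show that $t$ and $s$ agree on $E_i$ at all times $\ge\tau+i$. Each condition of the MD that derives $E_i$ either concerns an earlier $E_h$ or follows from the equality of signatures. By induction, this MD applies to $t,s$ at all times $\ge\tau+i-1$. They therefore agree on $E_i$ after each of those times. □

**Proof of Proposition 1:** Applying Lemma 3(b) to a stable pair, and using Lemma 3(a), we see that $M$ has no defect iff $B\in X(R,S,B)$ for all $R,S,B$ as above. Each $\sim^{R[B]}_A$ is the transitive closure of the coarsest $\approx_{m,A}$ in the family. The given inclusions therefore suffice to compute these sets, the propagation graph and $\delta(M)$ in polynomial time. Theorem 2, proved below, then gives $\mathit{amp}(M)$. □

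For the next two lemmas, assume that $M$ has no defect and that its propagation graph is acyclic. The *rank* of an active attribute, and of its positions, is the number of edges in a longest path ending at it. Ranks are smaller than $a$.

**Lemma 4.** Let $G$ be stable and have the same identifiers as $D$. Call a position *wrong* if $D$ and $G$ differ there. Call $(t,B)$, with $t$ in $R$, *exposed* if $R[B]\in\mathit{Aff}(R[A])$ for some wrong $(t,A)$, and *safe* otherwise.

Chase $D$ by giving each non-uniform block the value of one of its safe positions, if it has one, and otherwise the value of one of its positions of least rank. Then safe positions never change, and the instance at time $a^2$ is stable.

*Proof:* We first show that the following hold at all times.

(i) The value of each position $(t,A)$ is $\lambda_A$-related to its value in $D$.

(ii) Safe positions have their values from $D$.

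A step preserves (i), because values are copied within blocks. To see that it preserves (ii), we derive a third property from (i) and (ii).

(iii) If $(t,B)$ is safe and $B$ is active, then $t$ has the same $B$-value and the same $B$-signature as in $G$.

The attribute $B$ is its own seed, so $(t,B)$ is not wrong, and (ii) gives the claim about its value. Let $\sim^B_A$ be non-total. Then $B$ is a seed of $A$, so $(t,A)$ is not wrong. If $A\to B$ is an edge, then $(t,A)$ is safe, since otherwise $(t,B)$ would be exposed. In that case $t[A]$ is unchanged by (ii). If there is no such edge, (1) and (i) show that $t[A]$ remains in its $\sim^B_A$-class. This proves (iii).

Now take two safe positions in one non-uniform block. By (iii), their tuples have the same $B$-signature in $G$. As $G$ is stable and there is no defect, they have the same $B$-value in $G$, and hence also at present. So the step preserves (ii).

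For termination, we show by induction on $r$ that positions of rank less than $r$ are constant from time $ra$ on. The case $r=0$ is empty. Assume the claim for $r$, and put $\tau=ra$.

Let $B$ be active. If $(t,B)$ is safe or has rank at most $r$, then the $B$-signature of $t$ is constant from time $\tau$ on. For safe positions this is (iii). For the others, an attribute with an edge into $B$ has rank less than $r$, and the remaining attributes are covered by (1) and (i).

Suppose that at a time $\tau'\ge\tau+a$, a position $(t,B)$ of rank $r$ is given the value of $(s,B)$. Then $(s,B)$ is safe or has rank at most $r$. The two tuples have the same $B$-signature at time $\tau'$, and hence at all times $\ge\tau$. By Lemma 3, they already agree on $B$ at time $\tau'$. Thus $(t,B)$ is constant from time $(r+1)a$ on, which completes the induction.

Taking $r=a$, nothing changes from time $a^2$ on. A step that changes nothing starts from a stable instance. □

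**Lemma 5.** If $\delta(M)\ge1$, there is a two-tuple instance $D$ with $\mathit{err}(D)=1$ and $\mathit{res}(D)\ge\delta(M)$.

*Proof:* Choose $R[A]$ with $|\mathit{Aff}(R[A])|=\delta(M)$, and work within $R$. We first arrange that $\lambda_A$ is not total.

Suppose it is total, so that $A$ is active. Some $\sim^A_{A'}$ is not total, since otherwise two $R$-tuples that are different and dissimilar on every attribute would be a defect. Then $A$ is a seed of $A'$. Every seed $B\ne A$ of $A$ receives an edge from $A$, because $\lambda_A$ is total. So $\mathit{Aff}(A)\subseteq\mathit{Aff}(A')$, and we may replace $A$ by $A'$. If $\lambda_{A'}$ is total too, then $A'\to A$ is an edge. By acyclicity, repeating the replacement ends at an attribute whose $\lambda$ is not total.

Let $D=\{x,y\}$, where $x$ and $y$ carry a farthest pair of $\lambda_B$ on each $B\in\mathit{Aff}(A)$ and agree elsewhere.

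Choose $z$ different from and dissimilar to $y[A]$. We claim that $\{x\langle A\leftarrow z\rangle,y\}$ is stable. These tuples differ only on $\mathit{Aff}(A)\cup\{A\}$. Let $m$ be an MD between $R$ and $R$ for an attribute $B$ of this set.

- If $B=A$ or $B$ is a seed of $A$, then $\sim^B_A$ is not total. So $m$ has a condition on $A$, and this condition fails.
- Otherwise there is an edge $E\to B$ with $E\in\mathit{Aff}(A)$. Here $E\neq A$, since an edge from $A$ would make $B$ a seed. The relation $\approx_{m,E}$ is contained in $\sim^B_E$, so it does not contain $\lambda_E$. It therefore fails on the farthest pair.

Hence $\mathit{err}(D)\le1$.

In any chase sequence of $D$, each column keeps its original values until it becomes constant, and then stays constant. Suppose a resolved instance has a non-constant column $B\in\mathit{Aff}(A)$, and choose $B$ of least rank. Every non-constant column $E$ holds its original $\lambda_E$-related values, and has no edge into $B$. By (1), the two tuples have the same $B$-signature. They form a defect, a contradiction.

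All $\delta(M)$ columns of $\mathit{Aff}(A)$ therefore become constant, and each costs a change. In particular $D$ is not stable, so $\mathit{err}(D)=1$. □

### A.3 Infinite amplification

A *trap* is an instance $D$ with two tuples $x,y$ such that $\{x,y\}$ is stable, but no resolved instance of $D$ contains both a tuple with the original values of $x$ and a tuple with those of $y$. A set with a trap is not conservative, so its amplification is infinite by Theorem 1. A *one-error trap* is a trap $\{x,y,t\}$ in which $t$ is a copy of $x$ with one value changed.

**Lemma 6.** Let $\{x,y\}\subseteq D$ be stable, with $x[B]\ne y[B]$. If all $B$-positions of $D$ lie in one block, then $D$ is a trap.

*Proof:* After one step all $B$-positions hold the same value. They are linked only to each other, so they never change again. □

**Lemma 7.** If $M$ has a defect, it has a trap.

*Proof:* Let $x$ of $R$ and $y$ of $S$ be a defect for $B$. Consider pairs $(T,\nu)$, where $T[B]$ is in the family of $R[B]$ and $\nu$ assigns a value to every sort. Join $(T,\nu)$ and $(T',\nu')$ if some MD $m$ of the family between $T$ and $T'$ satisfies $\nu(A)\approx_{m,A}\nu'(A)$ for all $A$.

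By reflexivity, all pairs with the same $\nu$ are connected. By moving to the relations of any MD $m$ of the family, we can also change one value $\nu(A)$ along $\approx_{m,A}$. So two pairs are connected whenever their assignments are $\sim^{R[B]}_A$-related for every $A$.

Extend $x$ and $y$ arbitrarily to assignments. They have the same $B$-signature, so a finite path joins the resulting pairs. Restrict each assignment on the path to its relation. The tuples obtained form an instance to which Lemma 6 applies. □

The next lemma extends the argument for simple cycles in [6, Proposition 1], where agreements travel around a cycle. The new difficulty is that the MDs have side conditions, which the chase might switch off temporarily by choosing distant values.

An MD *fails only at $A$* on $x,y$ if its condition on $A$ fails and all its other conditions hold. In Lemmas 8 and 9, all tuples belong to one relation $R$, and all MDs considered are between $R$ and $R$.

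**Lemma 8.** Let $\{x,y\}$ be stable, and let $A_1,\dots,A_p$, with $p\ge2$, be distinct attributes on which $x$ and $y$ differ. Read indices modulo $p$. Let $D=\{x,y,t\}$, where $t=x\langle A_1\leftarrow y[A_1]\rangle$. Suppose that for each $i$ there is an MD $m_i$ for $A_{i+1}$ such that:

1. $m_i$ fails only at $A_i$ on $x,y$;
2. for each $A\ne A_i$, either $\lambda_A\subseteq\ \approx_{m_i,A}$, or no chase sequence of $D$ changes column $A$.

Then $D$ is a one-error trap.

*Proof:* Suppose a chase sequence reaches a stable instance containing tuples with the original values of $x$ and of $y$.

Each column always holds at most two values. This is true initially, and a step that changes a column makes at least two of its three positions equal. If column $A$ ever holds two values that are not $\lambda_A$-related, then its blocks are uniform and it never changes again. Such a column was not constant initially, and it must end with the original values $x[A]$ and $y[A]$. So these are its two values.

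At every time, then, the values in column $A$ are $\lambda_A$-related or are the original ones. By assumptions 1 and 2, the conditions of $m_i$ outside $A_i$ hold for all pairs of tuples at all times. Hence two tuples that agree on $A_i$ at one time agree on $A_{i+1}$ at the next.

Initially, $t$ agrees with $y$ on $A_1$ and with $x$ on $A_2$. In the stable instance, $t$ therefore agrees with each of the other two tuples on some $A_i$, and by stability on all $A_i$. Column $A_1$ is then constant, a contradiction. □

**Lemma 9.** Let $B_1\to\dots\to B_p\to B_1$ be a cycle of the propagation graph with no further edges among its vertices. Suppose no defect consisting of two $R$-tuples differs only on a proper subset of $\{B_1,\dots,B_p\}$. Then there is a one-error trap.

*Proof:* There are no loops, so $p\ge2$. Let $x,y$ carry a farthest pair of $\lambda_{B_i}$ on each $B_i$ and agree elsewhere. Because of the edge $B_j\to B_{j+1}$, the condition on $B_j$ of every MD for $B_{j+1}$ fails. So $\{x,y\}$ is stable.

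Fix $i$, and consider $x$ and $y\langle B_i\leftarrow x[B_i]\rangle$. They differ on $B_{i+1}$. They have the same $B_{i+1}$-signature, by (1) and the absence of further edges. By hypothesis they are not a defect, so they are not stable. Thus some MD $m_i$, for some $B_{j+1}$, applies to them.

For $j\neq i$ the condition on $B_j$ still fails, so $j=i$. Hence $m_i$ is an MD for $B_{i+1}$ that fails only at $B_i$ on $x,y$. For $h\ne i$ it accepts a farthest pair of $\lambda_{B_h}$, so $\lambda_{B_h}\subseteq\ \approx_{m_i,B_h}$. Columns outside the cycle are constant and never change. Lemma 8 applies. □

**Proof of Theorem 2:** Suppose there is no defect and no cycle. Apply Lemma 4 with a stable $G$ nearest to $D$. At most $\delta(M)\cdot\mathit{err}(D)$ positions are exposed, so $\mathit{amp}(M)\le\delta(M)$. Lemma 5 gives equality when $\delta(M)\ge1$, and equality is immediate when $\delta(M)=0$.

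If there is a defect, Lemma 7 gives a trap. If there is no defect but there is a cycle, Lemma 9 applied to a shortest cycle gives a trap. In both cases $\mathit{amp}(M)=\infty$. □

**Lemma 10.** If $M$ mentions one relation and has a defect or a cycle in its propagation graph, then it has a one-error trap.

*Proof:* Suppose there is no one-error trap. Choose an inclusion-minimal set $N$ of attributes that is either the vertex set of a cycle, or the set on which the two tuples of some defect differ.

If $N$ were the vertex set of a cycle, minimality would give both hypotheses of Lemma 9. So the graph induced on $N$ is acyclic, and some defect differs exactly on $N$. Choose such a defect $x,y$, for an attribute $B$ that is as early as possible in a topological order of this graph.

We may assume that $x,y$ carry a farthest pair of $\sim^B_A$ on every $A\in N$. Indeed, passing to these pairs preserves $N$ and the equality of signatures, and makes no new MD apply.

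*Step 1: no MD for $B$ fails at only one attribute on $x,y$.*

Suppose one fails only at $A$, so $A\in N$. Among the MDs for attributes of $N$ that fail only at $A$, let $m$ have the coarsest predicate $\theta$ on $A$. If we replace the $A$-values of $x,y$ by any pair outside $\theta$, the two tuples are still stable and still differ exactly on $N$.

Let $\pi$ be the coarsest $\approx_{m',A}$ over all MDs $m'$ for $B$. Its transitive closure is $\sim^B_A$. By nestedness there are two cases.

- Suppose $\pi\subseteq\theta$. Then $x[A]$ and $y[A]$ are joined by a $\theta$-path but are not $\theta$-related. So there are values $v,u$ with $y[A]\,\theta\,v$ and $v\,\theta\,u$, but not $y[A]\,\theta\,u$. The tuples $x\langle A\leftarrow u\rangle$ and $y$ form a stable instance, and $m$ applies to $x\langle A\leftarrow v\rangle$ paired with each of them.
- Suppose $\theta\subsetneq\pi$. Choose $(u,v)\in\pi\setminus\theta$. The tuples $x\langle A\leftarrow u\rangle$ and $y\langle A\leftarrow v\rangle$ form a stable instance. The tuple $x\langle A\leftarrow v\rangle$ is linked on $B$ to the first by an MD with predicate $\pi$. It is linked on $B$ to the second by the MD for $B$ that failed only at $A$.

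In both cases Lemma 6 gives a one-error trap. This contradiction proves Step 1.

*Step 2: a cycle of MDs.*

There is an MD for $B$, and if $N=\{B\}$ it would fail only at $B$. So $N\setminus\{B\}$ is not empty.

Let $A\in N\setminus\{B\}$. The tuples $x$ and $y\langle A\leftarrow x[A]\rangle$ have the same $B$-signature and differ on $B$. By minimality of $N$, they are not stable. So an MD for some $\varphi(A)\in N\setminus\{A\}$ fails only at $A$ on $x,y$. By Step 1, $\varphi(A)\ne B$.

The map $\varphi$ on $N\setminus\{B\}$ therefore has a cycle $A_1,\dots,A_p$ with $p\ge2$. Let $m_i$ be the corresponding MD for $A_{i+1}$. These MDs satisfy assumption 1 of Lemma 8. The condition of $m_{i-1}$ on $A_i$ holds, so $x[A_i]$ and $y[A_i]$ are $\lambda_{A_i}$-related. Let $D=\{x,y,t\}$ be the instance of Lemma 8.

*Step 3: the ancestors of $B$ never change.*

Let $Z$ be the set of proper ancestors of $B$ in the graph induced on $N$. Call an attribute $A$ *frozen* if $x[A]$ and $y[A]$ are not $\lambda_A$-related. Frozen columns of $D$ never change, and no $A_i$ is frozen.

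Let $E\in Z$. By the choice of $B$, the pair $x,y$ is not a defect for $E$. So there is an attribute $\sigma(E)\in N$ on which $x$ and $y$ are not $\sim^E_{\sigma(E)}$-related. By (1), either $\sigma(E)$ is frozen, or $\sigma(E)\to E$ is an edge and $\sigma(E)\in Z$.

No $A_i$ lies in $Z$. Indeed, suppose $A_{i+1}\in Z$. Since $m_i$ fails only at $A_i$, we must have $\sigma(A_{i+1})=A_i$. Then $A_i\to A_{i+1}$ is an edge and $A_i\in Z$. Continuing backwards would produce a cycle in $N$.

It follows that $t$ initially agrees with $x$ on $Z$ and on all frozen attributes. As long as those columns are unchanged, $\sigma(E)$ separates the $E$-signature of $y$ from those of $x$ and $t$, for every $E\in Z$. All blocks in column $E$ are then uniform. By induction on time, no chase sequence changes a column in $Z$.

*Step 4: conclusion.*

Columns in $Z$ never change, and neither do the constant columns outside $N$. Let $A\in N\setminus Z$ with $A\ne A_i$. By (1), $\lambda_A\subseteq\ \sim^B_A$. The MD $m_i$ accepts a farthest pair of $\sim^B_A$, so $\sim^B_A\ \subseteq\ \approx_{m_i,A}$. Thus assumption 2 of Lemma 8 holds, and $D$ is a one-error trap, a contradiction. □

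**Proof of Theorem 3:** By Theorem 2 and Lemma 10, there is a one-error trap $\{x,y,t\}$. Let $D$ consist of $t$ and $n$ copies each of $x$ and $y$. By Lemma 1, $\mathit{res}(D)\ge n$. One change turns $t$ into a copy of $x$ and makes the instance stable, so $\mathit{err}(D)=1$. □

### A.4 Answers and repairs

**Proof of Theorem 4:** (a) We have $\mathit{res}(D)\le\alpha k$, so every MRI is at distance at most $(\alpha+1)k$ from $G$. It therefore leaves at least one of the disjoint witnesses intact.

(b) The proof of Theorem 2 gives a trap, with tuples $x$ of $R$ and $y$ of $S$. Let $\mathcal Q$ be the conjunction of the two ground atoms given by their values. Form $D$ by taking $n$ copies each of $x$ and $y$ in the trap. By Lemma 1, $\mathcal Q$ is false in every resolved instance of $D$.

Lemma 2 gives a stable $G$ that retains all these copies, at a distance from $D$ that does not depend on $n$. The copies provide $n$ disjoint witnesses. For one relation, use a one-error trap and obtain $G$ by turning $t$ into a copy of $x$. □

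**Proof of Corollary 1:** The set $M$ is typed and nested, and statement 1 says that $\mathit{amp}(M)\le1$. Every changeable $B$ is active, and $K_B$ is the intersection of the left sides of the MDs for $B$.

Under statement 2, $K_{B_i}=X_i$. There is no defect, the graph has no edges, and $\delta(M)\le1$. Theorem 2 gives statement 1.

Conversely, let $\mathit{amp}(M)\le1$. By Theorem 2 there is no defect and $\delta(M)\le1$. The latter implies that the sets $K_B$ are pairwise disjoint and contain no active attribute. Each $K_B$ is nonempty, since otherwise two tuples that differ everywhere would be a defect.

Take two tuples that agree exactly on $K_B$. They are not a defect, so they are not stable, and some $X\to E$ in $M$ has $X\subseteq K_B$. Then $\emptyset\ne K_E\subseteq X\subseteq K_B$, which forces $E=B$ and $X=K_B$. The MDs $K_B\to B$ are those required in statement 2. □

**Proof of Corollary 2:** Choose a maximal collection of pairwise disjoint unstable pairs of tuples of $D$, and let $T$ be their union. Every stable instance with the same identifiers differs from $D$ on each of these pairs, so $|T|\le2\,\mathit{err}(D)$. By maximality, $D\setminus T$ is stable.

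Lemma 2 gives a stable $G$ that differs from $D$ exactly on the positions of $T$. The exposed positions are then precisely the positions of active attributes in $T$, so $G$ need not be constructed. By Theorem 2, Lemma 4 applies. Its chase takes at most $a^2$ steps, each computable in polynomial time, and changes at most $a|T|\le2a\cdot\mathit{err}(D)$ values. □
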